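# Pulse-Coupled Oscillators on Rooted Digraphs: The Exact Worst Case of Binary Vertex-Triggering and a Logarithmic-Time Resetting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javed, Poveda and Chen proved that a stochastic binary vertex-triggering algorithm synchronizes identical pulse-coupled oscillators almost surely on every rooted digraph, and they bounded the tail of the synchronization time. We determine the exact worst-case distribution of this time for every number $N$ of agents and all parameter values. When each firing sends a pulse according to a fresh Bernoulli($p$) variable, the worst-case mean is of order $p^{-N}(1-p)^{-(N-1)(N-2)/2}$ periods for fixed $p$, and no tuning brings it below $(N-1)!$ periods. We then give a modified algorithm that synchronizes every rooted digraph, from every initial state, in at most $114+56\ln N$ periods on average. It adds two bounded real-valued timers to each agent and uses no information about the network. It is a well-posed, non-Zeno hybrid system, and it renders a compact set of synchronized phase-and-timer states uniformly globally asymptotically stable in probability. Both results assume a common frequency and instantaneous pulses.

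## I. Introduction

Consider $N\ge2$ pulse-coupled oscillators (PCOs), or agents, placed on the vertices of a digraph $\mathcal G$. The phase $\tau_i\in[0,1]$ of agent $i$ obeys $\dot\tau_i=1/T$. On reaching $1$ the agent *fires*: its phase returns to $0$, and with probability $p\in(0,1)$ it sends a pulse to all its out-neighbors. An agent $j$ that receives a pulse applies the binary rule

$$
\tau_j^+\in\begin{cases}\{0\},&\tau_j<r_j,\\ \{0,1\},&\tau_j=r_j,\\ \{1\},&\tau_j>r_j,\end{cases}\tag{1}
$$

where $r_j\in(0,1)$. This is the vertex-triggering algorithm of Javed, Poveda and Chen [1]. Put $q:=1-p$. Their main theorem states that, on a rooted digraph, the synchronized set is uniformly globally asymptotically stable in probability, and that the synchronization time $\mathbf T^*$ satisfies

$$
\mathbb P\big(\mathbf T^*>n(\operatorname{dep}(\mathcal G)\ell^*+1)T\big)\le\Big(1-\big(pq^{\operatorname{dep}(\mathcal G)-1}\big)^{N\ell^*}\Big)^n. \tag{2}
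$$

Here $\operatorname{dep}(\mathcal G)$ is the depth of $\mathcal G$ and $\ell^*:=N(\lfloor1/\min_jr_j\rfloor+1)$.

We improve this theorem in two ways. First, we replace (2) by the best possible bound in terms of $N$, $p$ and $r$ (Theorem 3.1). When each firing uses a fresh coin, the largest mean synchronization time over all rooted digraphs and initial conditions is exactly

$$
\frac Tp\sum_{j=1}^{N-1}\ \prod_{m=1}^{j-1}\big(1+q^{-1}+\dots+q^{-m}\big). \tag{3}
$$

The hybrid model of [1] also admits solutions in which simultaneous firings are ordered after the coins are seen. We find the exact worst case for these as well. A depth-dependent bound (Theorem 3.6) improves (2) on every rooted digraph.

Second, since (3) exceeds $(N-1)!\,T$, fast synchronization on all rooted digraphs requires a different algorithm. We give one whose mean synchronization time is $O(T\log N)$ (Theorem 4.1). Its pulses are still anonymous and carry no data, and its parameters do not depend on the network. The cost is two bounded real-valued timers per agent.

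Almost sure synchronization with random pulse emission was proved for other phase update rules in [3], [4], under stronger connectivity assumptions. For the binary rule with one coin per edge, it was proved on rooted digraphs in [2]. Without randomness, the binary rule synchronizes strongly connected digraphs within one period if all $r_j<1/N$, but it fails on some rooted digraphs; see [2]. The deterministic result of [5] covers rooted digraphs but restricts the initial phases. Lyu [6] uses auxiliary variables to obtain polynomial expected time on connected undirected graphs. To our knowledge, no polynomial time bound was previously known for a well-posed, non-Zeno, network-independent PCO algorithm on all rooted digraphs and from all initial states.

The closest precursor of our second algorithm is the leader election protocol of Vacus and Ziccardi [7]. There, leaders beep at random, other agents relay beeps and are briefly refractory, and a leader reached by a wave is eliminated. We borrow this mechanism. Their theorem concerns undirected graphs, synchronous rounds with one hop per round, and a prescribed initial state; it gives $O(\mathrm{diam}^2\log N)$ rounds. Logarithmic-time election with instantaneous beeps is known when the agents share rounds and a global circuit [8]. Replacing a missing leader after a timeout is also a standard device; see, e.g., [9]. What we add is a treatment of directed edges and arbitrary initial states without common rounds, with an elimination rate that does not depend on distances.

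The first result is proved by comparing the network with a Markov chain on $N$ states. The comparison is exact on a directed path with backward edges. Such digraphs are familiar examples of slow random walks, and slow absorption on digraphs is also known for the Moran process [10]. The second result rests on an invariant: after a bounded transient, every agent is joined to a leader by a path of agents that last sent a pulse at the same time.

Section II contains preliminaries. Sections III and IV treat the two algorithms, Section V compares the bounds numerically, and Section VI concludes.

**Notations.** We write $\delta_m$ for the unit mass at $m$, $\|z\|$ for the distance from $z$ to the nearest integer, and $\equiv$ for congruence modulo $1$. Empty products equal $1$.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without self-arcs, with $\mathcal V=\{1,\dots,N\}$. Pulses travel from $i$ to $j$ when $(i,j)\in\mathcal E$. Let $d(i,j)$ be the length of a shortest directed path from $i$ to $j$. A *root* is a vertex with a path to every vertex, and $\mathcal G$ is *rooted* if its set $\mathcal V_R$ of roots is nonempty. A vertex with a path to a root is itself a root. The *depth* is $\operatorname{dep}(\mathcal G):=\max_{i\in\mathcal V_R}\max_jd(i,j)$.

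### B. Hybrid Systems with Random Inputs

We use the framework of [1], [11]. A stochastic hybrid dynamical system (SHDS) has the form

$$
x\in C,\quad\dot x=f(x);\qquad\qquad x\in D,\quad x^+\in G(x,v^+),
$$

where successive jumps use i.i.d. inputs $v$. It is *well posed* if it satisfies the following Basic Conditions:

- $C$ and $D$ are closed, and $f$ is continuous;
- $G$ is locally bounded and nonempty on $D$;
- $v\mapsto\operatorname{graph}G(\cdot,v)$ is measurable with closed values.

Solutions are indexed by the time $t$ and the number $k$ of jumps. A *random solution* may choose any point of $G(x,v^+)$ as a measurable function of the inputs drawn so far, including the current one. All solutions below are maximal. They are *complete* if their domain is unbounded, and *uniformly non-Zeno* if the number of jumps per unit time is bounded.

An *instant* consists of all jumps with the same $t$. The state "at time $t$" is the state after the last of them. The *history* is the list of inputs drawn so far.

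### C. Stability and Convergence Notions

A compact set $\mathcal A$ is *uniformly globally asymptotically stable in probability* (UGASp) if the following hold uniformly over random solutions.

1. For all $\varepsilon,\rho>0$ there is $\delta>0$ such that solutions starting within $\delta$ of $\mathcal A$ stay within $\varepsilon$ of $\mathcal A$ with probability at least $1-\rho$.
2. For all $\delta,\rho>0$ there is $\varepsilon>0$ with the same property.
3. For all $\delta,\varepsilon,\rho>0$ there is $\gamma$ such that, with probability at least $1-\rho$, solutions starting within $\delta$ of $\mathcal A$ are within $\varepsilon$ of $\mathcal A$ whenever $t+k\ge\gamma$.

## III. The Binary Vertex-Triggering Algorithm

### A. The Stochastic Hybrid System

We recall the SHDS $\mathcal H_S(p,r,\mathcal G)$ of [1]. The state $\tau\in[0,1]^N$ flows with velocity $\mathbf 1_N/T$ and jumps when some coordinate equals $1$. At each jump, a vector $v\in\{0,1\}^N$ of independent Bernoulli($p$) entries is drawn, and one agent $i$ with $\tau_i=1$ fires. If $v_i=1$, its out-neighbors apply (1). Otherwise the firing is *silent*. The *sync-time* $\mathbf T^*$ is the first time $t$ at which $\tau$ enters the forward invariant set

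$$
\mathcal A_s:=\{\mu\mathbf 1_N:\mu\in[0,1]\}\cup\{0,1\}^N .
$$

Within an instant, an agent at $0$ stays at $0$, and an agent at $1$ stays at $1$ until it fires. Hence each agent fires at most once per instant, and every agent that fires or receives a pulse ends the instant at $0$.

**Definition 3.1.** A random solution is *blind* if the agent that fires at the $k$th jump is determined by the first $k-1$ inputs.

In a blind solution each firing uses one fresh coin, as in the description of Section I. A general solution may inspect $v$ before choosing among the agents at $1$. The two classes have different worst cases, and we treat them together.

### B. The Exact Worst-Case Sync-Time

**Definition 3.2.** For $1\le m\le N-1$, let

$$
(s_m,p_m):=\begin{cases}(q^m,\ p)&\text{for the class of blind solutions},\\ (q^{m(m+1)/2},\ p^{N-m})&\text{for the class of all random solutions}.\end{cases}
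$$

Let $\nu:=p\delta_{N-2}+q\delta_{N-1}$. The *comparison chain* on $\{0,\dots,N-1\}$ is absorbed at $0$ and otherwise has kernel

$$
\Pi(m,\cdot):=s_m\big(p_m\delta_{m-1}+(1-p_m)\delta_m\big)+(1-s_m)\nu. \tag{4}
$$

Let $H$ be its absorption time when started at $N-1$.

In both classes $p_{N-1}=p$, so $\Pi(N-1,\cdot)=\nu$. The first main result is the following.

**Theorem 3.1.** *Let $N\ge2$, $p\in(0,1)$ and $r\in(0,1)^N$, and fix either class of solutions.*

*(a) For every rooted digraph on $N$ vertices, every initial condition, and every solution in the class,*

$$
\mathbb P(\mathbf T^*>t)\le\mathbb P(TH>t)\qquad\text{for all }t\ge0. \tag{5}
$$

*(b) For some rooted digraph on $N$ vertices, some initial condition, and some solution in the class, equality holds in (5) for all $t$.*

*(c) The largest possible value of $\mathbb E\,\mathbf T^*$ is*

$$
T\,\mathbb EH=T\sum_{j=1}^{N-1}\frac1{p_j}\prod_{m=1}^{j-1}\gamma_m,\qquad\gamma_m:=1+\frac{1-s_m}{s_mp_m}. \tag{6}
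$$

*For blind solutions, this is (3).*

In particular, the worst case does not depend on $r$. We prepare the proof with three results.

**Lemma 3.2.** *The laws $\Pi(m,\cdot)$ are stochastically nondecreasing in $m$, and $\mathbb EH$ is given by (6).*

*Proof.* The comparison with $m=0$ is trivial. Let $1\le m\le N-2$. The law $p_m\delta_{m-1}+(1-p_m)\delta_m$ is supported on values at most $m$. Its counterpart for $m+1$ and the law $\nu$ are both supported on values at least $m$. Since $s_m\ge s_{m+1}$, monotonicity follows.

Let $h_m$ be the mean absorption time from $m$, which is finite because $0$ is accessible from every state. Put $h:=h_{N-1}$ and $u_m:=h-h_m$. Since $\Pi(N-1,\cdot)=\nu$, the $\nu$-average of the $h_m$ is $h-1$. Hence

$$
h_m=1+s_m\big(p_mh_{m-1}+(1-p_m)h_m\big)+(1-s_m)(h-1).
$$

This rearranges to $u_{m-1}=1/p_m+\gamma_mu_m$. Iterating from $u_{N-1}=0$ to $u_0=h$ gives (6). ∎

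Now fix a root $i^*$ and a solution in the chosen class. Let $t_0:=0$, and let $t_1<t_2<\cdots$ be the positive times at which $i^*$ fires or receives a pulse. Then $t_{n+1}-t_n\le T$. For $n\ge1$, call an agent *aligned* if its phase at time $t_n$ is $0$, and let $M_n$ be the number of unaligned agents. The root $i^*$ is aligned, so $M_n\le N-1$. Set $M_0:=N-1$.

**Proposition 3.3.** *Given the history up to time $t_n$, the law of $M_{n+1}$ is stochastically dominated by $\Pi(M_n,\cdot)$.*

*Proof.* All probabilities are conditional on this history. Put $m:=M_n$. If $m=0$, then $M_{n+1}=0$.

Let $B$ be the event that some jump after the instant $t_n$ starts with $\tau_{i^*}=1$, and that the first such jump has $v_{i^*}=0$. Given any history that ends before this jump, $B$ has probability at most $q$. We claim that

$$
\{M_{n+1}=N-1\}\subset B. \tag{7}
$$

Indeed, if $M_{n+1}=N-1$, no agent other than $i^*$ fires at $t_{n+1}$. Thus $i^*$ flows to $1$ and fires alone. Its firing is silent, because it has an out-neighbor. This proves (7) and settles the case $m=N-1$.

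Let $1\le m\le N-2$, so that $n\ge1$. As long as no pulse is sent, the next $m$ jumps are the firings of the $m$ unaligned agents, and they occur strictly before $t_n+T$. Define an event $S$ as follows.

- In the blind class, these $m$ firings are silent.
- In the general class, for each $\ell=1,\dots,m$, the input of the $\ell$th jump vanishes at all $m-\ell+1$ unaligned agents that have not yet fired.

In both cases $\mathbb P(S)=s_m$. On $S$, the $N-m$ aligned agents reach $1$ together at $t_{n+1}=t_n+T$, so $M_{n+1}\le m$.

Since $i^*$ is an aligned root, some aligned agent has an unaligned out-neighbor. Let $g$ be the smallest such agent. Define an event $S'\subset S$ by one further requirement.

- In the blind class, $g$ sends a pulse when it fires at $t_n+T$.
- In the general class, $v_g=1$ in each of the $N-m$ inputs that follow the first $m$.

Then $\mathbb P(S')=s_mp_m$. On $S'$, some unaligned agent receives a pulse at $t_n+T$. Otherwise that instant would consist of exactly the $N-m$ firings of the aligned agents, and $g$ would send a pulse, a contradiction. So $M_{n+1}\le m-1$ on $S'$.

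If $S$ fails, the failure is first seen at a jump before $t_n+T$, and no pulse has been sent between the instant $t_n$ and that jump. The jump that defines $B$ therefore comes later, and $\mathbb P(S^c\cap B)\le(1-s_m)q$. Using (7), we obtain

$$
\mathbb P(M_{n+1}\le m-1)\ge s_mp_m,\qquad\mathbb P(M_{n+1}\le m)\ge s_m,\qquad\mathbb P(M_{n+1}=N-1)\le(1-s_m)q .
$$

By (4), these three inequalities give the required domination. ∎

Let $\mathcal G_N$ be the digraph with edges $(j,j+1)$ for $1\le j<N$ and $(j,i)$ for $2\le i<j\le N$. Vertex $1$ is its only root and has no in-neighbor.

**Proposition 3.4.** *Let $0<\epsilon<\min_j\min\{r_j,1-r_j\}$. On $\mathcal G_N$, each class contains a solution from $(0,\epsilon,\dots,\epsilon)$ for which $\mathbf T^*$ has the law of $TH$.*

*Proof.* Let $z_m$ be the state in which agents $1,\dots,N-m$ have phase $0$ and the last $m$ agents have phase $\epsilon$. The initial state is $z_{N-1}$. Suppose the state at time $nT$ is $z_m$ with $m\ge1$. The last $m$ agents reach $1$ at time $(n+1-\epsilon)T$, when the others have phase $1-\epsilon$. There are two cases.

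*One of the last $m$ agents sends a pulse.* The pulse reaches all of $2,\dots,N-m$, so agents $2,\dots,N$ end the instant at $0$. Agent $1$ then fires alone at $(n+1)T$. The new state is $z_{N-2}$ with probability $p$ and $z_{N-1}$ otherwise.

*All of them are silent.* Agents $1,\dots,N-m$ fire at $(n+1)T$. The only edge leaving this set is $(g,g+1)$, where $g:=N-m$. A pulse on this edge resets $g+1$ to $0$ without making it fire, because $\epsilon<r_{g+1}$. The new state is $z_{m-1}$ if $g$ sends a pulse and $z_m$ otherwise.

For any blind solution, the second case has probability $q^m$, and $g$ then sends a pulse with probability $p$.

For the general class, choose the order of firing as follows. While some of the last $m$ agents are at $1$, select one with $v_j=1$ if there is one. All of them are then silent with probability $q^mq^{m-1}\cdots q=s_m$. At time $(n+1)T$, select $g$ as soon as $v_g=0$, and otherwise leave it until last. It then sends a pulse with probability $p^{N-m}$.

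In either class, the index $m$ of the state at the times $nT$ is a Markov chain with kernel (4). Agents $1$ and $N$ differ in phase by $\epsilon$ modulo $1$ until the chain is absorbed, and the network is synchronized at absorption. ∎

*Proof of Theorem 3.1.* If $\varphi$ is nondecreasing, then so is $\Pi\varphi$ by Lemma 3.2, and $\mathbb E\varphi(M_{n+1})\le\mathbb E(\Pi\varphi)(M_n)$ by Proposition 3.3. Hence $\mathbb E\varphi(M_n)\le(\Pi^n\varphi)(N-1)$. Since $M_n=0$ implies $\mathbf T^*\le t_n\le nT$, we get

$$
\mathbb P(\mathbf T^*>nT)\le\mathbb P(M_n>0)\le\mathbb P(H>n).
$$

Taking $n=\lfloor t/T\rfloor$ proves (a). Part (b) is Proposition 3.4. Part (c) follows from (a), (b) and Lemma 3.2, because $\gamma_m=1+q^{-1}+\dots+q^{-m}$ in the blind class. ∎

**Corollary 3.5.** *For all $p$ and $r$, the worst-case mean sync-time in either class is at least $(N-1)!\,T/p$. Up to factors that depend only on $p$, it equals*

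$$
T\,p^{-(N-1)}q^{-\binom{N-1}2}\ \text{ for blind solutions},\qquad T\,p^{-\binom N2}q^{-\binom N3}\ \text{ for all random solutions}.
$$

*Proof.* In the blind class $\gamma_m\ge m+1$. This gives the first claim for both classes, since blind solutions are random solutions.

The ratio of consecutive terms of (6) is at least $2$ in the blind class. In the general class it is $p\gamma_j\ge p+1/q>1$, since $s_j\le q$ and $p_j\le p^2$ for $j\le N-2$. So the sum is comparable to its last term. Finally, $1-s_m\le s_mp_m\gamma_m\le1$ and $\prod_{m\ge1}(1-q^m)>0$. The last term is therefore comparable to $\prod_{m=1}^{N-1}p_m^{-1}\prod_{m=1}^{N-2}s_m^{-1}$. ∎

We end the section with a bound that uses the shape of the digraph. It is proved in the Appendix.

**Theorem 3.6.** *Let $\mathcal G$ be rooted, $p\in(0,1)$ and $r\in(0,1)^N$. Put*

$$
\sigma:=\max_{i\in\mathcal V_R}\sum_{j\ne i}\big(d(i,j)-1\big),\qquad\eta:=p^{N-1}q^\sigma .
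$$

*From every initial condition, $\mathbb P(\mathbf T^*>n\operatorname{dep}(\mathcal G)T)$ is at most $(1-\eta)^n$ for blind solutions, and at most $(1-\eta^N)^n$ for all random solutions.*

Since $\sigma\le(N-1)(\operatorname{dep}(\mathcal G)-1)$ and $\ell^*\ge2N$, both bounds have a shorter time window and a smaller ratio than (2).

## IV. A Relay Algorithm with Logarithmic Sync-Time

On $\mathcal G_N$, the phase of the root advances by one vertex only when all unaligned agents are silent. In the algorithm below, an agent that relays a pulse stops sending pulses of its own accord for as long as pulses keep reaching it. Eventually one root initiates all pulses, and it transmits its phase through their spacing. Throughout this section, time is measured in periods, so $T=1$.

### A. Well-Posed Stochastic Hybrid System

Agent $j$ has a phase $\tau_j\in\mathbb R/\mathbb Z$, viewed as a point of the unit circle, and two timers. Its *age* $a_j$ measures the time since it last sent a pulse. Its *deadline* $w_j$ is the age at which it next acts on its own. We require $0\le a_j\le w_j$. The deadline lies in one of four intervals, which determines the *mode* of the agent:

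| $w_j\in$ | $[1,2]$ | $[3,4]$ | $[8,9]$ | $[10,11]$ |
|---|---|---|---|---|
| mode | coding | trial | deferred | follower |

Agents in the first three modes are *leaders*. Let $X$ be the compact set of all such network states. The flow set is $X$, and

$$
\dot\tau_j=1,\qquad\dot a_j=1,\qquad\dot w_j=0 .
$$

A deadline *expires* when the age reaches it. The jump set consists of the states in which $a_i=w_i$ for some $i$. The input $v=(\xi,U_1,\dots,U_N)$ has independent entries, where $\xi$ is a fair bit and each $U_j$ is uniform on $[0,1]$. At a jump, one agent $i$ with $a_i=w_i$ is selected, and one of two things happens.

**Deferral.** If $i$ is in trial mode and $\xi=0$, then $w_i^+=w_i+5$. Nothing else changes.

**Cascade.** Otherwise $i$ sends a pulse. An agent that receives a pulse relays it at once if its age exceeds $1/2$, ignores it if its age is below $1/2$, and may do either at equality. We record the whole cascade as one jump. Formally, the set $F$ of senders is any set containing $i$ such that:

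- every member of $F$ has age at least $1/2$ and is reachable from $i$ by a path in $F$;
- every out-neighbor of a member of $F$ either lies in $F$ or has age at most $1/2$.

Agents outside $F$ are unchanged, and all members of $F$ reset their ages to $0$. The *initiator* $i$ keeps its phase and sets

$$
\begin{cases}w_i^+\in[1,2]\text{ with }w_i^+\equiv\tau_i,&\text{if it was in trial or deferred mode},\\ w_i^+=3+U_i,&\text{if it was in coding or follower mode}.\end{cases}\tag{8}
$$

Each other member $j$ of $F$ becomes a follower and sets

$$
w_j^+=10+U_j,\qquad\tau_j^+\equiv\begin{cases}2a_j,&a_j\le5/2,\\ \tau_j,&a_j\ge5/2.\end{cases}\tag{9}
$$

Both values are allowed at $a_j=5/2$. Each agent thus uses only its own variables and its own random numbers. We call this SHDS $\mathcal H_R(\mathcal G)$.

The factor $2$ in (9) decodes the phase of the initiator. A leader that enters coding mode chooses a deadline $w$ congruent to its phase. When this deadline expires, its phase is congruent to $2w$. An agent that relayed the previous pulse then has age $w$.

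An admissible $F$ always exists: take all agents reachable from $i$ through agents of age at least $1/2$. The graph of the jump map, jointly in the state and the input, is a finite union of compact sets. Hence the Basic Conditions hold. Jumps map into $X$, and flow is possible off the jump set, so all maximal solutions are complete.

After an agent is selected or relays a pulse, it has $w_j-a_j\ge1$. Two selections of the same agent are therefore at least one time unit apart. Thus every closed unit interval contains at most $2N$ jumps, and solutions are uniformly non-Zeno.

### B. Global Synchronization in Logarithmic Time

Let $X^*\subset X$ be the set of states that have exactly one leader, this leader being a root. For $x\in X^*$ with leader $i$, put $e(x):=\|\tau_i-a_i-w_i\|$ if $i$ is in coding mode, and $e(x):=0$ otherwise. Define

$$
V(x):=\max\Big\{\max_j|a_j-a_i|,\ \max_j\|\tau_j-\tau_i\|,\ e(x)\Big\},\qquad\mathcal A^*:=\{x\in X^*:V(x)=0\}.
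$$

The set $\mathcal A^*$ is compact, and all phases agree on it. Let $\mathbf T^\circ$ be the first time at which the solution enters $\mathcal A^*$. The second main result is the following.

**Theorem 4.1.** *Let $\mathcal G$ be any rooted digraph on $N$ vertices. Then $\mathcal H_R(\mathcal G)$ renders $\mathcal A^*$ UGASp. A solution that enters $\mathcal A^*$ stays there, and its common phase rotates at unit speed without jumps. For every initial state in $X$ and every random solution,*

$$
\mathbb P(\mathbf T^\circ>34+16n)\le N\,(3/4)^n\quad(n=0,1,2,\dots),\qquad\mathbb E\,\mathbf T^\circ\le114+56\ln N. \tag{10}
$$

The proof uses four preliminary results. The first gives invariance and stability.

**Lemma 4.2.** *Suppose a solution starts at $x_0\in X^*$ with $V(x_0)<1/2$. Then it stays in $X^*$ with the same leader, the phase of this leader never jumps, and $V\le3V(x_0)$ at all times.*

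*Proof.* Let $i$ be the leader. Flows and deferrals preserve $V$. Before the first cascade all ages are below $9+1/2$, so no follower deadline expires, and $i$ is the initiator. At that moment $a_i=w_i\ge1$, so all ages exceed $1/2$. Since $i$ is a root, $F=\mathcal V$.

If $w_i\ge3$, all ages exceed $5/2$ and no phase changes. If $w_i\le2$, all ages are below $5/2$, and for $j\ne i$,

$$
\|\tau_j^+-\tau_i\|=\|2a_j-\tau_i\|\le2|a_j-a_i|+\|a_i+w_i-\tau_i\|\le3V(x_0).
$$

After this cascade all ages are equal, and $e=0$ by (8). The same reasoning shows that every later cascade is initiated by $i$ and contains all agents. In it, each follower either keeps its phase or takes exactly the phase of $i$. So $V$ does not increase again. ∎

Next we show that the random deadlines remove ties after a bounded time.

**Lemma 4.3.** *Almost surely, no two distinct deadlines expiring after time $11$ have expiry times that differ by $0$ or $1/2$.*

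*Proof.* Apart from the initial deadlines, a coding deadline is set at the expiry of a trial or deferred deadline of the same agent, and a deferred deadline is set at the expiry of a trial deadline. Trial and follower deadlines are set by a draw. Tracing back, each deadline originates either in the initial state or in the entry $U=U_j$ of the input of some jump $k$. Those that originate in the initial state expire by time $\max\{11,\,4+5+2\}=11$.

Consider the origin $(k,j)$. Let $t$ be the time of jump $k$, and let $\theta$ be the phase of $j$ just before it. A follower, trial or deferred deadline with this origin expires at a time congruent to $t+U$. For a coding deadline, $j$ initiated jump $k$ and has not relayed since. Its phase on entering coding mode is therefore congruent to $\theta+U$. So every expiry with this origin is congruent to

$$
t+U\qquad\text{or}\qquad t+\theta+2U. \tag{11}
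$$

Define these two numbers for every pair $(k,j)$, whether or not the draw is used. Note that $t$ and $\theta$ are determined by the first $k-1$ inputs.

Take $(k',j')\ne(k,j)$ with $k'\le k$. Condition on the first $k-1$ inputs and on all entries of the $k$th input except $U$. This fixes $t$, $\theta$ and the two numbers (11) for $(k',j')$, while $U$ remains uniform. A congruence modulo $1/2$ between the numbers of the two pairs thus has probability zero. There are countably many pairs. Finally, distinct expiries with the same origin are at least $1$ apart. ∎

From now on we discard this null set. After time $12$, deadlines expire one at a time. Moreover, no agent has age exactly $1/2$ at a cascade, since that would require another cascade $1/2$ earlier. Every cascade $F$ after time $12$ therefore satisfies

$$
u\in F\ \Rightarrow\ a_u>\tfrac12,\qquad\qquad u\in F,\ (u,u')\in\mathcal E,\ a_{u'}>\tfrac12\ \Rightarrow\ u'\in F, \tag{12}
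$$

where ages are taken just before the jump.

**Definition 4.1.** An *anchor* of agent $j$ is a path from a leader to $j$, possibly of length zero, whose vertices all have the same age. A leader is *exposed* if there is a path to it from another leader.

**Lemma 4.4.** *From time $23$ on, every agent has an anchor, no follower becomes a leader, and some root is a leader.*

*Proof.* Just after a cascade, each member has an anchor inside $F$ that starts at the initiator. Flows and deferrals preserve anchors.

Consider a cascade $F$ after time $12$, and an agent $j\notin F$ with anchor $P$. If $P$ met $F$, the common age on $P$ would exceed $1/2$, and (12) would give $j\in F$. So $P$ is disjoint from $F$ and remains an anchor. Hence an agent that belongs to a cascade after time $12$ has an anchor at all later times.

Ages never exceed $11$, so every agent belongs to a cascade during $(12,23]$. This proves the first claim. From then on, every age equals the age of some leader and is at most $9$. No follower deadline can expire, which proves the second claim. For the third, an anchor of a root starts at a leader that is itself a root. ∎

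In particular, after time $23$ an agent that is not an exposed leader cannot become one. The next estimate is the key step. It does not involve the size of $\mathcal G$ or the distances in it.

**Proposition 4.5.** *Let $t\ge23$. Given any history up to time $t$ in which $b$ is an exposed leader at time $t$, the probability that $b$ is an exposed leader at time $t+16$ is at most $3/4$.*

*Proof.* If $b$ remains a leader, one of its trial deadlines expires within $5+2+4=11$ time units. Let $s\in(t,t+11]$ be the first such time. It suffices to treat histories in which $b$ is still an exposed leader at that moment. With probability $1/2$ it defers, and its deadline is then due at time $s+5$. Condition on the history up to and including this deferral. We show that, with probability at least $1/2$, agent $b$ becomes a follower before $s+5$.

*Step 1: a walk from another leader to $b$.* Take a path $P$ to $b$ from another leader. If all ages on $P$ exceed $1/2$, let $Q:=P$ and let $c$ be its first vertex. Otherwise, let $u$ be the last vertex of $P$ with $a_u\le1/2$. Let $Q$ consist of an anchor of $u$, starting at a leader $c$, followed by the part of $P$ after $u$. Then $c\ne b$, because $a_c=a_u\le1/2$ and $a_b\ge3$.

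In both cases $Q$ is a walk from a leader $c\ne b$ to $b$. It consists of an initial segment, possibly empty, on which all ages are equal, followed by a segment on which all ages exceed $1/2$. This remains true until a cascade meets $Q$.

*Step 2: the first cascade that meets $Q$ contains $b$.* Let $y$ be a vertex of $Q$ in this cascade. By (12), $a_y>1/2$. Whichever segment contains $y$, all later vertices of $Q$ then have age above $1/2$. Applying (12) along $Q$ gives $b\in F$. If this happens before $s+5$, then $b$ is not the initiator, so it becomes a follower.

*Step 3: such a cascade is likely to occur in time.* Follow $c$ until a cascade meets $Q$ or the current deadline of $c$ expires.

- If $c$ is in coding mode, its deadline is due by $s+2$, and it then initiates a cascade.
- If $c$ is in deferred mode, it deferred at some time $s'\in[s-5,s]$. Lemma 4.3 gives $s'<s$. Its deadline is due at $s'+5<s+5$, and it then initiates a cascade.
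- If $c$ is in trial mode, its deadline is due by $s+4$. It is then the only agent that can be selected, and it initiates a cascade if a fresh fair bit equals $1$.

In each case a cascade meets $Q$ before $s+5$ with probability at least $1/2$. Since $s+5\le t+16$, the proposition follows. ∎

*Proof of Theorem 4.1.* The statement about solutions in $\mathcal A^*$ is Lemma 4.2 with $V(x_0)=0$.

By Proposition 4.5, a given agent is an exposed leader at time $23+16n$ with probability at most $(3/4)^n$. If there are two or more leaders at that time, one of them is a root by Lemma 4.4, and the others are exposed. Hence, with probability at least $1-N(3/4)^n$, there is exactly one leader $i$.

On this event, $i$ is a root and all ages are equal, by Lemma 4.4. Every later cascade is initiated by $i$ and contains all agents. Within $4+5+2=11$ time units, a coding deadline $w_i$ expires. It was set by (8), so $\tau_i\equiv2w_i$ at that moment. Every follower has age $w_i\le2$ and takes the phase $2w_i$ by (9). The resulting state lies in $\mathcal A^*$. This proves the tail bound in (10). Summing it gives

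$$
\mathbb E\,\mathbf T^\circ\le34+16\sum_{n\ge0}\min\{1,N(3/4)^n\}\le34+16\big(\lceil\log_{4/3}N\rceil+4\big)\le114+56\ln N .
$$

It remains to check the three conditions of Section II-C. The set $X^*$ is compact and relatively open in $X$. The function $V$ is continuous on it and vanishes exactly on $\mathcal A^*$. So Lemma 4.2 gives condition 1. Condition 2 holds because $X$ is compact. Condition 3 follows from (10), the invariance of $\mathcal A^*$, and the bound $k\le2N(t+1)$ on the number of jumps. ∎

**Remark 4.1.** The stable set $\mathcal A^*$ constrains the timers as well as the phases. If the phases agree initially but the timers do not, the phases may separate before time $\mathbf T^\circ$. The proof also uses that all agents have the same refractory time $1/2$. We do not claim that the order $\log N$ is optimal among all algorithms.

## V. Numerical Comparison

The table evaluates the formulas above for $p=r_j=1/2$; no simulation is involved. Entries are mean sync-times, or bounds on them, in periods. The first row is obtained by summing (2) for depth $N-1$.

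| | $N=4$ | $N=6$ | $N=8$ | $N=10$ |
|---|---|---|---|---|
| Upper bound from [1] | $>2^{144}$ | $>2^{540}$ | $>2^{1344}$ | $>2^{2700}$ |
| Exact worst case (3), blind solutions | $50$ | $20\,210$ | $157\,510\,130$ | $\approx2.04\times10^{13}$ |
| Upper bound (10), relay algorithm | $192$ | $215$ | $231$ | $243$ |

## VI. Conclusion

We have determined the worst-case sync-time distribution of the binary vertex-triggering algorithm over rooted digraphs. Its mean is at least factorial in $N$ for every tuning. With two bounded timers per agent, a relay algorithm synchronizes every rooted digraph from every initial state in $O(\log N)$ expected periods, with parameters independent of the network. Transmission delays and unequal frequencies are not covered by either result.

## Appendix: Proof of Theorem 3.6

Condition on the history up to an arbitrary time $t$. Some root reaches $1$ by time $t+T$. Indeed, a given root flows to $1$ by then unless an in-neighbor, which is also a root, fires first. Stop at the first moment at which a root $i$ has phase $1$. Call this time $t'$, and let $d^*:=\max_jd(i,j)$.

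From that moment through the instant $t'+(d^*-1)T$, make two demands:

1. for $0\le\ell<d^*$, every agent $j$ with $d(i,j)=\ell$ sends a pulse when it fires at time $t'+\ell T$;
2. every firing at a time outside the grid $t'+T\mathbb Z$ is silent.

As long as the demands are met, an agent that ends a grid instant at $0$ fires at every later grid instant and at no other time. By induction on $\ell\ge1$, every agent at distance $\ell$ from $i$ ends the instant $t'+(\ell-1)T$ at $0$. If all demands are met, the network is therefore synchronized by time

$$
t'+(d^*-1)T\le t+\operatorname{dep}(\mathcal G)T .
$$

While the demands are met, an agent fires at most once between consecutive grid instants. So an agent at distance $\ell\ge1$ fires at most $\ell-1$ times off the grid, and $i$ never does. In total, at most $N-1$ pulses and $\sigma$ silences are demanded.

For a blind solution, each demand prescribes one input entry, which is identified before it is drawn. For a general solution, we prescribe the demanded value of $v_j$ at every jump at which $j$ is at $1$ awaiting the firing in question. These entries are also identified before they are drawn. There are at most $N$ of them per demand, since an instant has at most $N$ jumps.

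Suppose that at most $\alpha$ ones and $\beta$ zeros are prescribed in this way along any history that has met all earlier prescriptions. Induction on $\alpha+\beta$ shows that all prescriptions are met with probability at least $p^\alpha q^\beta$. The conditional probability of synchronization by time $t+\operatorname{dep}(\mathcal G)T$ is thus at least $\eta$ for blind solutions, and at least $\eta^N$ in general. Applying this at $t=0,\ \operatorname{dep}(\mathcal G)T,\ 2\operatorname{dep}(\mathcal G)T,\dots$ completes the proof. ∎
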